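# Exact conditions for the iterated logarithm law of the Durbin–Watson statistic, and a universal rate for its corrected version

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the almost sure convergence and the law of the iterated logarithm of Bercu and Proïa for the Durbin–Watson statistic can be extended. The model is a stable first-order autoregression with first-order autoregressive errors, with parameters not both zero, driven by independent copies of a nonconstant variable $V$. The statistic diverges almost surely whenever $V$ has infinite variance. For centered $V$ of finite variance, it obeys the law of the iterated logarithm if and only if $\mathbb E[V^4/\log\log(3+|V|)]<\infty$. We then correct it by dropping a vanishing proportion of final observations and subtracting the sample mean. For a nondecreasing function $b$, the corrected statistic converges at the almost sure rate $b(n)/\sqrt n$ for every law of $V$, with no moment, symmetry or regularity assumption, if and only if $\sum 1/(n\,b(n)^2\log n)<\infty$. The iterated logarithm rate is thus missed by a triple logarithm, and Student's law with two degrees of freedom is a worst case. This follows from a necessary and sufficient condition for each individual noise law.

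## 1. INTRODUCTION

The statistic of Durbin and Watson [4] measures the serial correlation of least squares residuals. It is asymptotically biased when a lagged response is used as a regressor [13]. Bercu and Proïa [1] gave an almost sure description of this phenomenon for the process

$$X_n=\theta X_{n-1}+\varepsilon_n,\qquad \varepsilon_n=\rho\,\varepsilon_{n-1}+V_n,\qquad |\theta|<1,\ |\rho|<1, \tag{1.1}$$

where the $V_n$ are independent copies of $V$. For a sample $x=(x_0,\dots,x_n)$, put

$$\hat\theta=\frac{\sum_{k=1}^n x_kx_{k-1}}{\sum_{k=1}^n x_{k-1}^2},\qquad \hat\varepsilon_0=x_0,\quad \hat\varepsilon_k=x_k-\hat\theta x_{k-1},\qquad D(x)=\frac{\sum_{k=1}^n(\hat\varepsilon_k-\hat\varepsilon_{k-1})^2}{\sum_{k=0}^n\hat\varepsilon_k^{\,2}},$$

and let $\widehat D_n=D(X_0,\dots,X_n)$. Write $\alpha=\theta+\rho$, $\beta=\theta\rho$ and

$$\theta^*=\frac{\alpha}{1+\beta},\quad \rho^*=\beta\theta^*,\quad D^*=2(1-\rho^*),\quad \sigma_D^2=4\,\frac{1-\beta}{1+\beta}\big(\alpha^2+\beta^2(1-\theta^{*2})\big).$$

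For centered noise, it is proved in [1] that $\widehat D_n\to D^*$ a.s. if $\mathbb EV^2<\infty$, and that

$$\limsup_{n\to\infty}\ \pm\Big(\frac{n}{2\log\log n}\Big)^{1/2}(\widehat D_n-D^*)=\sigma_D\qquad\text{a.s.} \tag{1.2}$$

if $\mathbb EV^4<\infty$. Higher orders were then treated by Proïa [15], and moderate deviations by Bitseki Penda, Djellout and Proïa [2]. For sample autocorrelations with finite variance, the law of the iterated logarithm goes back to Heyde [9].

Less is known when the variance is infinite. Hannan and Kanter [8] obtained almost sure polynomial rates for least squares when the noise is attracted to a stable law. Davis and Resnick [3] found limit distributions under regular variation. Without regular variation, the closest result we know is that of Yohai and Maronna [17]: the Yule–Walker estimator is $\sqrt n$-consistent in probability for symmetric noise with a logarithmic moment. Self-normalized sums, on the other hand, obey a bounded law of the iterated logarithm for every symmetric law. This theorem of Marcinkiewicz was developed by Griffin and Kuelbs [6], [7]. Since $\widehat D_n$ is also self-normalized, one might expect it to have the same universal rate.

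We show that this is false for two different reasons, and we measure both exactly. The first is an end effect, which is easily removed. The second is caused by two large innovations that occur close together. Each may be negligible in the denominator while their product dominates the numerator. We prove that this costs only a triple logarithm, however irregular the noise is. For the corrected statistic $\check D_n$ defined in Section 3, the bound

$$\check D_n-D^*=O\left(\sqrt{\frac{\log\log n\,(\log\log\log n)^{1+\delta}}{n}}\right)\qquad\text{a.s.} \tag{1.3}$$

holds for all nonconstant noise laws if and only if $\delta>0$.

Section 2 gives the exact moment conditions for $\widehat D_n$. Section 3 introduces $\check D_n$ and gives a criterion for each noise law. Section 4 derives the universal rate and applies it to testing. Section 5 concludes, and Appendices A, B and C contain the proofs for Sections 2, 3 and 4.

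## 2. ON THE DURBIN–WATSON STATISTIC

Throughout the paper, $V$ is not almost surely constant, $X_0$ and $\varepsilon_0$ are arbitrary finite random variables, and $(\theta,\rho)\ne(0,0)$. The last condition is equivalent to $\sigma_D>0$.

Our first result shows that the second moment in the strong law of [1] is necessary.

**Theorem 2.1.** *If $\mathbb EV^2=\infty$, then almost surely both $1$ and $2$ are cluster points of $(\widehat D_n)$.*

The fourth moment in (1.2) can be weakened, but only by an iterated logarithm.

**Theorem 2.2.** *Assume that $\mathbb EV=0$ and $\mathbb EV^2<\infty$. If*

$$\mathbb E\left[\frac{V^4}{\log\log(3+|V|)}\right]<\infty, \tag{2.1}$$

*then (1.2) holds. Otherwise, $\limsup\,(n/\log\log n)^{1/2}|\widehat D_n-D^*|=\infty$ a.s.*

Both theorems are proved in Appendix A. In each case, the failure comes from one large innovation among the last three.

## 3. ON THE CORRECTED STATISTIC

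Let $S_n=\sum_{k=0}^nX_k^2$. Call the time $n$ *quiet* if

$$X_{n-1}^2+X_n^2\le S_n/\sqrt n .$$

For every noise law, the number of non-quiet times up to $n$ is $o(n^{3/4})$ a.s. (Lemma A.1). Let $\tau=\tau_n$ be the last quiet time not exceeding $n$, and let $\bar X_\tau$ be the average of $X_0,\dots,X_\tau$. For large $n$, define

$$\check D_n=D(X_0-\bar X_\tau,\dots,X_\tau-\bar X_\tau).$$

This statistic depends on the data only. When the variance is finite, it needs neither (2.1) nor a zero mean.

**Theorem 3.1.** *If $\mathbb EV^2<\infty$, then*

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|\check D_n-D^*|\le\sigma_D\qquad\text{a.s.}, \tag{3.1}$$

*with equality if $\mathbb EV^4<\infty$.*

Assume now that $\mathbb EV^2=\infty$, and fix $u_0>\max(16,1/\mathbb P(V\ne0))$. For $u\ge u_0$, define $a(u)>0$ and $\ell(u)$ by

$$\mathbb E\min\big(V^2,a(u)^2\big)=\frac{a(u)^2}{u}=\ell(u).$$

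Both functions are continuous and increase to infinity. Moreover,

$$\mathbb P(|V|>a(u))\le 1/u,\qquad \mathbb E\big[V^2\,\big|\,|V|\le a(u)\big]\le\ell(u). \tag{3.2}$$

For a positive nondecreasing function $b$, set

$$z(u)=\frac{|V_1V_2|}{b(u)\sqrt u\,\ell(u)}\,\mathbf 1_{\{|V_1|\vee|V_2|\le a(u)\}},\qquad \mathcal J(b)=\int_{u_0}^\infty\mathbb E\log^+z(u)\,du .$$

We call $b$ *admissible* if, in addition, $\liminf b(u)/\sqrt{\log\log u}>0$.

**Theorem 3.2.** *Assume that $\mathbb EV^2=\infty$ and that $b$ is admissible. If $\mathcal J(b)<\infty$, then*

$$\sqrt n\,|\check D_n-D^*|\le\sigma_D\sqrt{2\log\log n}+o(b(n))\qquad\text{a.s.}$$

*If $\mathcal J(b)=\infty$, then $\limsup\sqrt n\,|\check D_n-D^*|/b(n)=\infty$ a.s.*

The choice $b=\sqrt{\log\log}$ gives the following dichotomy.

**Corollary 3.1.** *For every noise law, the upper limit in (3.1) is either a.s. at most $\sigma_D$ or a.s. infinite. It is infinite if and only if $\mathbb EV^2=\infty$ and $\mathcal J(\sqrt{\log\log})=\infty$.*

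**Remark 3.1.** The criterion does not involve $\theta$ or $\rho$. The logarithm in $\mathcal J$ comes from the autoregression. Two innovations at distance $h$ enter the statistic with a weight that decays geometrically in $h$. A product of normalized size $z$ is therefore visible at a number of lags of order $\log^+z$.

**Remark 3.2.** Both cases occur with infinite variance. The bound (3.1) holds if $\mathbb P(|V|>x)\sim1/(x^2\log x)$. It fails if $\mathbb P(|V|>x)\sim1/x^2$.

**Remark 3.3.** If $V$ is symmetric, or if $\mathbb E|V|^{4/3}<\infty$ and $\mathbb EV=0$, the sample mean need not be subtracted. The results of this section then hold for $\widehat D_{\tau_n}$.

The proofs, including those of Remarks 3.2 and 3.3, are in Appendix B.

## 4. ON THE UNIVERSAL RATE OF CONVERGENCE

Our main result identifies the rates that are valid for all noise laws.

**Theorem 4.1.** *Let $b$ be positive and nondecreasing. If*

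$$\int^\infty\frac{du}{u\,b(u)^2\log u}<\infty, \tag{4.1}$$

*then, for every nonconstant noise law,*

$$\lim_{n\to\infty}\frac{\sqrt n}{b(n)}(\check D_n-D^*)=0\qquad\text{a.s.}$$

*If (4.1) fails, then, for every noise law such that $x^2\,\mathbb P(|V|>x)$ has a finite positive limit,*

$$\limsup_{n\to\infty}\frac{\sqrt n}{b(n)}|\check D_n-D^*|=\infty\qquad\text{a.s.}$$

This is proved in Appendix C, and (1.3) is a special case. In particular, $\check D_n\to D^*$ a.s. for every noise law. Moreover, any rate $b(n)/\sqrt n$ that is valid for Student's law with two degrees of freedom is valid for every law, including laws with no logarithmic moment.

**Remark 4.1.** Discarding a further set of times of density zero cannot remove the lower bound. The proof produces deviations that persist at all quiet times in infinitely many intervals $[u/2,u]$.

Consider now the test of $\mathcal H_0:\rho=0$ against $\mathcal H_1:\rho\ne0$. As in [1], assume that $\theta\ne0$ and $\theta\ne-\rho$, so that $D^*=2$ exactly under $\mathcal H_0$. Theorem 4.1 immediately identifies the thresholds that make the test strongly consistent.

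**Corollary 4.1.** *Let $\theta\neq0$ and $\theta\neq-\rho$, and let $b$ be positive and nondecreasing with $b(n)=o(\sqrt n)$. Reject $\mathcal H_0$ at time $n$ when $\sqrt n\,|\check D_n-2|>b(n)$. If (4.1) holds, this rule a.s. makes finitely many errors, under either hypothesis and for every noise law. If (4.1) fails and the noise is Student with two degrees of freedom, it a.s. rejects a true $\mathcal H_0$ infinitely often.*

## 5. CONCLUSION

For the original statistic, the second moment in the strong law of [1] is necessary, and the fourth moment in the law of the iterated logarithm is necessary up to a factor $\log\log|V|$. After correction, no moment is needed for convergence, and (4.1) describes the universal rates exactly. Whenever the iterated logarithm rate holds, the constant $\sigma_D$ of [1] remains an upper bound. We have not determined the exact value of the upper limit when it is finite and the variance is infinite. The quadratic strong law in that setting also remains to be studied.

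## Appendix A. PROOFS OF THE DURBIN–WATSON STATISTIC RESULTS

The letters $c$ and $C$ denote positive deterministic constants. Constants implied by $O(\cdot)$ in almost sure statements may be random.

### A.1. Three lemmas

Define $(\psi_j)$ by $\sum_{j\ge0}\psi_js^j=(1-\alpha s+\beta s^2)^{-1}$, with $\psi_{-1}=0$. Fix $\gamma$ with $|\theta|\vee|\rho|<\gamma<1$, so that $|\psi_j|\le C\gamma^j$. Let $L_n=\sum_{k=1}^nV_k^2$. For $k\geq2$, we have $X_k=\alpha X_{k-1}-\beta X_{k-2}+V_k$. Hence, almost surely,

$$X_k=\sum_{j=1}^k\psi_{k-j}V_j+O(\gamma^k),\qquad n=O(L_n),\qquad S_n=O(L_n),\qquad L_n=O(S_n). \tag{A.1}$$

Put $F_n=L_n^{-1}\sum_{j\le n}\gamma^{n-j}V_j^2$, with $F_n=0$ if $L_n=0$.

**Lemma A.1.** *We have $\mathbb E[F_n|L_n]\le C/n$ and $(X_{n-1}^2+X_n^2)/S_n=O(F_n+1/n)$ a.s. The number of non-quiet times up to $n$ is $o(n^{3/4})$ a.s.*

*Proof.* The first bound follows from exchangeability. The second follows from (A.1) and the Cauchy–Schwarz inequality. Thus $\sum n^{-1/4}(F_n+1/n)<\infty$ a.s., and the sum of $n^{-3/4}$ over non-quiet times is finite. Kronecker's lemma gives the last claim. ∎

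The next lemma is a form of the argument of Kochen and Stone [12].

**Lemma A.2.** *Let $0\le\chi_m\le\chi_m'$, where the $\chi_m'$ are independent and square-integrable. Assume that $\mathbb E\chi_m\ge c\,\mathbb E\chi'_m$, $\operatorname{Var}\chi_m'\le C\,\mathbb E\chi_m'$ and $\sum\mathbb E\chi'_m=\infty$. Then, with positive probability, infinitely many $\chi_m$ are nonzero.*

*Proof.* Let $s_n=\sum_{m\le n}\mathbb E\chi'_m$. The sum $\sum_{m\le n}\chi_m$ has mean at least $cs_n$ and second moment at most $s_n^2+Cs_n$. By the Paley–Zygmund inequality, it exceeds $cs_n/2$ with probability bounded away from zero. ∎

We now introduce the weights

$$w_h=-2(1-\beta)\big((\beta+\theta^{*2})\psi_{h-1}-\alpha\psi_{h-2}\big),\qquad h\ge1 .$$

The identities $\sum\psi_j^2=1/((1-\beta^2)(1-\theta^{*2}))$ and $\sum\psi_j\psi_{j-1}=\theta^*\sum\psi_j^2$ give $\sum w_h^2=\sigma_D^2$. There is also $\gamma_0\in(0,1)$ such that

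$$|w_h|\vee|w_{h+1}|\ge\gamma_0^h\qquad\text{for all }h\ge1. \tag{A.2}$$

Indeed, if $\beta\ne0$, then $w$ is a nonzero solution of the invertible recursion $w_h=\alpha w_{h-1}-\beta w_{h-2}$, $h\ge3$. If $\beta=0$, then $0<|\alpha|<1$ and $w_h=2(1-\alpha^2)\alpha^{h-1}$ for $h\ge2$.

The third lemma is a deterministic version of the decompositions in [1], in which the end terms are kept.

**Lemma A.3.** *For a real sequence $x_0,\dots,x_n$, let $v_k=x_k-\alpha x_{k-1}+\beta x_{k-2}$ and*

$$L=\sum_{k=2}^nv_k^2,\quad M=\sum_{k=2}^nx_{k-1}v_k,\quad M'=\sum_{k=2}^nx_{k-2}v_k,\quad \eta=\frac{|M|+|M'|+x_0^2+x_1^2+x_{n-1}^2+x_n^2}{L}.$$

*As $\eta\to0$, uniformly in $n$ and $x$,*

$$D(x)-D^*=\frac{-2(1-\beta)\big((\beta+\theta^{*2})M-\alpha M'\big)+q(x_n,x_{n-1})}{L}+O\Big(\eta^2+\frac{x_0^2+x_1^2}{L}\Big).$$

*Here $q$ is a quadratic form depending only on $(\theta,\rho)$, and $q(\psi_j,\psi_{j-1})\ne0$ for some $j\in\{0,1,2\}$.*

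*Proof.* Write $y=x_n$, $y'=x_{n-1}$, $S=\sum_{k<n}x_k^2$, $P=\sum x_kx_{k-1}$ and $Q=\sum x_kx_{k-2}$. Let $\equiv$ denote equality up to $O(x_0^2+x_1^2)$. Multiplying $v_k$ by $x_{k-1}$, $x_{k-2}$ and $x_k$ and summing, we get

$$M\equiv(1+\beta)P-\alpha S-\beta yy',\qquad M'=Q-\alpha(P-yy')+\beta(S-y'^2),$$

$$L+\alpha M-\beta M'\equiv S+y^2-\alpha P+\beta Q.$$

It follows that

$$(1-\beta^2)(1-\theta^{*2})S=L(1+O(\eta)),\qquad (1+\beta)S(\hat\theta-\theta^*)\equiv M+\beta yy'.$$

Next, $J=\sum\hat\varepsilon_k^2$ equals $(1-\hat\theta^2)S+y^2$, so $(1-\beta^2)J=L(1+O(\eta))$. Also $I=\sum\hat\varepsilon_k\hat\varepsilon_{k-1}$ equals $\hat\theta(\hat\theta^2S-Q-\hat\theta yy')$. Eliminating $Q$ and then $\alpha S$ gives

$$I\equiv\hat\theta\Big(\beta J+\hat\theta M-M'-\beta(y^2+y'^2)+(\alpha+\beta\hat\theta-\hat\theta)yy'\Big).$$

Substitute these relations in $D(x)=2-(2I+x_0^2+(y-\hat\theta y')^2)/J$. This yields the expansion, with

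$$q(y,y')=(1-\beta^2)\big((2\rho^*-1)y^2+(2\rho^*-\theta^{*2})y'^2\big)+q_0\,yy'$$

for a constant $q_0$. Since $|\theta^*|<1$, this form is nonzero. If $\rho^*\ne1/2$, take $j=0$. Otherwise $\alpha\beta\ne0$, so the vectors $(1,0)$, $(\alpha,1)$ and $(\alpha^2-\beta,\alpha)$ are pairwise nonparallel. A nonzero quadratic form cannot vanish at all three. ∎

### A.2. Proof of Theorem 2.1

Let $\nu(v)=\inf\{u\ge u_0:|v|\le a(u)\}$. We first show that

$$\limsup V_n^2/L_{n-1}=\infty\qquad\text{a.s.} \tag{A.3}$$

This fact is due to Kesten [10], [11], and we include a short proof. The variable $n\min(1,V^2/a(n)^2)$ has mean $1$, is at most $\nu(V)$, and tends to $0$. By dominated convergence, $\mathbb E\nu(V)=\infty$. For $K\ge1$, we have $Ka(n)\le a(K^2n)$, so $\sum\mathbb P(|V_n|>Ka(n))=\infty$. By (3.2) and Markov's inequality, $\mathbb P(L_{n-1}\le2a(n)^2)\ge1/8$. Lemma A.2 and Kolmogorov's zero-one law now give (A.3).

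For $\epsilon>0$, exchangeability and Lemma A.1 imply

$$\mathbb P(V_n^2>L_{n-1},\ F_{n-1}>\epsilon)+\mathbb P(V_n^2>L_{n-1},\ V_{n+1}^2>\epsilon L_n)\le C_\epsilon\,n^{-2}.$$

By the Borel–Cantelli lemma, along a subsequence realizing (A.3), we therefore have

$$S_{n-1}=o(X_n^2),\qquad X_{n-1}^2=o(S_{n-1}),\qquad X_{n+1}/X_n\to\alpha .$$

At time $n$, we get $|\hat\theta|\sqrt{S_{n-1}}\le\sqrt{S_{n-1}}+|X_nX_{n-1}|/\sqrt{S_{n-1}}=o(|X_n|)$. The residual vector divided by $X_n$ is thus within Euclidean distance $o(1)$ of $(0,\dots,0,1)$, and $\widehat D_n\to1$. At time $n+1$, we have $\hat\theta\to\alpha$. The residual vector divided by $X_n$ approaches $(0,\dots,0,1,0)$, and $\widehat D_{n+1}\to2$. ∎

### A.3. Proof of Theorem 2.2

Let $\sigma^2=\mathbb EV^2$. Extend $(V_k)$ to $k\in\mathbb Z$, and let $X_k^\circ=\sum_{j\ge0}\psi_jV_{k-j}=X_k+O(\gamma^k)$. Stout's theorem [16] states that a martingale $(\mathcal M_n)$ with stationary ergodic increments of finite variance $s^2$ satisfies $\limsup\mathcal M_n/\sqrt{2n\log\log n}=s$ a.s. It applies to $M$ and $M'$, up to bounded errors. Since $X_n^2=o(n)$, Lemma A.3 gives

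$$\widehat D_n-D^*=\frac{\mathcal M_n+q(X_n,X_{n-1})+o(X_n^2+X_{n-1}^2)+O(\log\log n)}{L_n}, \tag{A.4}$$

where $\mathcal M_n=\sum_{k=1}^nV_k\sum_{h\ge1}w_hV_{k-h}$ has $s=\sigma^2\sigma_D$.

Let $d_n=(n\log\log n)^{1/4}$. For each $K>0$, condition (2.1) is equivalent to $\sum\mathbb P(|V|>Kd_n)<\infty$. If it holds, then $X_n=o(d_n)$ a.s., and (A.4) gives (1.2).

If it fails, then $|V_n|/d_n\to\infty$ along a random subsequence. The variable $\zeta_n=|X^\circ_{n-2}|+|X^\circ_{n-1}|+|V_{n+1}|+|V_{n+2}|$ is independent of $V_n$, and

$$\sum_n\mathbb P(|V_n|>n^{1/4},\ \zeta_n>n^{1/4})\le C\sum_nn^{-1/2}\,\mathbb P(V^2>\sqrt n)<\infty .$$

Along the subsequence, we thus have $X_{n+j}=(\psi_j+o(1))V_n$ for $-1\le j\le2$. Apply (A.4) at time $n+j$, where $q(\psi_j,\psi_{j-1})\ne0$. The quadratic form is then of exact order $V_n^2$, while $\mathcal M_{n+j}=O(d_n^2)$. ∎

## Appendix B. PROOFS OF THE CORRECTED STATISTIC RESULTS

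Let $\bar V_n$ be the average of $V_1,\dots,V_n$. For a nonzero sequence $f=(f_h)_{h\ge1}$ with $|f_h|\le C\gamma^h$, put $\|f\|^2=\sum f_h^2$ and

$$R_n(h)=\sum_{k=h+1}^nV_kV_{k-h}-n\bar V_n^2,\qquad T_n(f)=\frac{\sqrt n}{L_n}\sum_{h\ge1}f_hR_n(h).$$

In B.1–B.3, we assume that $\mathbb EV^2=\infty$ and study $T_n$. We return to $\check D_n$ in B.4.

### B.1. An inequality for products

Write $\nu_k=\nu(V_k)$, $\nu^+=\nu_1\vee\nu_2$ and $\nu^-=\nu_1\wedge\nu_2$. For $u\ge u_0$, we have $\mathbb P(\nu_k>u)\le1/u$. The function $z$ vanishes for $u<\nu^+$ and satisfies $z(u)\le C\sqrt u$. Moreover,

$$u\mapsto\sqrt u\,z(u)\ \text{ is nonincreasing on }[\nu^+,\infty). \tag{B.1}$$

Let $\Phi(z)=\log(1+z^4)$. The following inequality is the source of the universal rate.

**Lemma B.1.** *There is an absolute constant $C$ such that, for every positive nondecreasing $b$ and every $U\ge u_0$,*

$$\int_U^\infty\mathbb E\big[\Phi(z(u));\ \nu^-\le U\big]\,du\le\frac{C}{b(U)^2}.$$

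*Proof.* By (B.1), each set $\{u:2^i\le z(u)<2^{i+1}\}$ has measure at most $\log4$ for $du/u$. Hence $\int\min(z,1/z)\,du/u\le C$. Since $\Phi(z)\le Cz^2\min(z,1/z)$, another use of (B.1) gives

$$\int_U^\infty\Phi(z(u))\,du\le\frac{C\,V_1^2V_2^2}{b(U\vee\nu^+)^2\,\ell(U\vee\nu^+)^2}. \tag{B.2}$$

Let $s(x)=\mathbb E[V^2;|V|\le x]$. Then $\ell(\nu_1)\ge s(|V_1|)$ and $\mathbb E[V_2^2;\nu_2\le U]\le\ell(U)$. Therefore

$$\mathbb E\left[\frac{V_1^2V_2^2}{\ell(U\vee\nu^+)^2};\ \nu_2\le U\right]\le\ell(U)\int\frac{ds(x)}{(\ell(U)\vee s(x))^2}\le\ell(U)\int_0^\infty\frac{dy}{(\ell(U)\vee y)^2}=2.$$

The case $\nu_1\le U$ is symmetric. ∎

Put $\omega(u)=\exp\sqrt{\log u}$.

**Lemma B.2.** *Let $b$ be admissible. Then*

$$\int_{u_0}^\infty\mathbb E[\Phi(z(u));\ \nu^-\le\omega(u)]\,du<\infty. \tag{B.3}$$

*Moreover, $\mathcal J(b)<\infty$ if and only if $\int\mathbb E\Phi(z(u))\,du<\infty$. In particular, the finiteness of $\mathcal J(Kb)$ does not depend on $K>0$.*

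*Proof.* Let $U_i=\exp(2^{2^i})$, so that $\omega(U_{i+1})=U_i$. By Lemma B.1, for large $i$, the interval $[U_i,U_{i+1}]$ contributes at most $C/b(U_i)^2\le C2^{-i}$ to (B.3).

We have $4\log^+z\le\Phi(z)\le4\log^+z+\min(1,z^4)$. It therefore suffices to show that $\mathcal J(b)<\infty$ implies $\int\mathbb E\min(1,z^4)\,du<\infty$.

Suppose first that $z(8\nu^+)>1$, and let $u'=\sup\{u:z(u)>1\}$. By (B.1), $z\ge2$ on $[u'/8,u'/4)$, and $z(u)^4\le(u'/u)^2$ for $u>u'$. Hence $\int\min(1,z^4)\,du\le2u'\le C\int\log^+z\,du$.

If $z(8\nu^+)\le1$, then $\min(1,z(u)^4)\le64(\nu^+/u)^2\mathbf 1_{\{\nu^+\le u\}}$. The part where $\nu^-\le\omega(u)$ is covered by (B.3). For the remaining part,

$$\mathbb E\big[(\nu^+/u)^2;\ \nu^+\le u,\ \nu^->\omega(u)\big]\le\frac{C}{u\,\omega(u)},$$

which is integrable. The last assertion follows from $\Phi(Kz)\le K^4\Phi(z)$ for $K\ge1$. ∎

### B.2. The upper bound

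We use the following classical inequalities (see [14] for background). Let $Z_j$ be the partial sums of finitely many independent centered variables $\xi_i$, of total variance $v$.

- **Bernstein.** If $|\xi_i|\le K$, then $\mathbb P(\max|Z_j|>t)\le2\exp(-t^2/(2v+2Kt/3))$.
- **Doob and Rosenthal.** $\mathbb E\max Z_j^8\le C(\sum\mathbb E\xi_i^8+v^4)$.
- **Hájek and Rényi.** If $(d_j)$ is positive and nondecreasing, then $\mathbb P(\max|Z_j|/d_j>t)\le t^{-2}\sum\mathbb E\xi_i^2/d_i^2$.

In addition, Chernoff's bound for the variables $\min(1,V_k^2/a(u)^2)$ gives, for $0<\epsilon<1$,

$$\mathbb P\big(L_n\le(1-\epsilon)n\ell(u)\big)\le\exp(-\epsilon^2n/(2u)). \tag{B.4}$$

**Proposition B.3.** *If $b$ is admissible and $\mathcal J(b)<\infty$, then $|T_n(f)|\le\|f\|\sqrt{2\log\log n}+o(b(n))$ a.s.*

*Proof.* As in classical proofs of the law of the iterated logarithm, we truncate at several levels along a geometric sequence.

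**Step 1. Decomposition.** Fix $\epsilon\in(0,1/4)$ and let $r=1+\epsilon$. Constants may depend on $\epsilon$ unless stated otherwise. By Lemma B.2 and Fubini's theorem, there is $s\in[1,r]$ such that $u_m=su_0r^m$ satisfies

$$\sum_mG_m<\infty,\qquad\text{where } G_m=u_m\,\mathbb E\Phi(z(u_m)).$$

Put $a_m=a(u_m)$, $\ell_m=\ell(u_m)$ and $N_m=\lceil4\epsilon^{-2}u_m\log m\rceil$. We take $m$ large and work uniformly over $N_m\le n\le N:=N_{m+1}$. Note that $N/N_m\to r$ and $\log m\sim\log\log n$.

Let $Y_k=V_k\mathbf 1_{\{|V_k|\le a_m\}}$, $W_k=V_k-Y_k$ and $\mu_m=\mathbb EY_1$. For each $K$, we have $\mathbb E|Y_1|\le K+(\ell_m\mathbb P(|V|>K))^{1/2}$. Hence

$$\mathbb E|Y_1|=o(\sqrt{\ell_m}). \tag{B.5}$$

By (B.4), Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $m$,

$$L_{N_m}\ge(1-\epsilon)N_m\ell_m,\quad \#\{k\le N:W_k\ne0\}\le C\log m,\quad \Big|\sum_{k\le n}(Y_k-\mu_m)\Big|\le C\sqrt{N\ell_m\log m}. \tag{B.6}$$

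The Cauchy–Schwarz inequality then gives

$$\sum_{k\le n}|W_k|+n|\bar V_n-\mu_m|\le C\sqrt{L_n\log m}. \tag{B.7}$$

With (B.5), this shows that $n\bar V_n^2-n\mu_m^2=o(L_n\sqrt{\log m/n})$. Since $|R_n(h)|\le2L_n$, the lags $h>m^2$ contribute $o(1)$ to $T_n(f)$.

Let $\Delta=\sqrt N\ell_m/\log m$. Write $Y_kY_{k-h}=\xi'_{k,h}+\xi''_{k,h}$, where $\xi'_{k,h}=Y_kY_{k-h}\mathbf 1_{\{|Y_kY_{k-h}|\le\Delta\}}$. We obtain

$$T_n(f)=\frac{\sqrt n}{L_n}(\Sigma_1+\Sigma_2+\Sigma_3)+o(\sqrt{\log m}),$$

where $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ are the sums $\sum_{h\le m^2}f_h\sum_{k=h+1}^n$ of, respectively,

$$V_kV_{k-h}-Y_kY_{k-h},\qquad \xi'_{k,h}-\mathbb E\xi'_{k,h},\qquad \xi''_{k,h}-\mathbb E\xi''_{k,h}.$$

For each lag $h\le m^2$, divide the pairs $\{k-h,k\}$ into three *classes* according to $\lceil k/h\rceil$ modulo $3$. The pairs in a class are disjoint, and they leave at least $N_m/4$ of the indices $1,\dots,N_m$ unused.

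**Step 2. Products with a large factor.** Let $m'=\lfloor\sqrt m\rfloor$ and $Y'_k=V_k\mathbf 1_{\{|V_k|\le a_{m'}\}}$. Consider the event that $W_k\ne0$ and $Y'_j\ne V_j$ for some $j,k\le N$ with $0<|j-k|\le m^2$. Its probability is at most $Cm^2r^{-m'}\log m$, which is summable. So, eventually, the summands of $\Sigma_1$ equal $W_kY'_{k-h}+W_{k-h}Y'_k$.

Fix a lag, a class and one of these two terms. List the products as $W_{(i)}Y'_{(i)}$ in increasing order of $k$. The $Y'_{(i)}$ are i.i.d. and independent of the $W_{(i)}$. By (B.5)–(B.7), centering the $Y'_{(i)}$ changes the sum by $o(L_n\sqrt{\log m/n})$.

Let $d_i=N\ell_m+\sum_{j\le i}W_{(j)}^2$. By (B.6), $d_i\le CL_n$ if the $i$th pair lies in $[1,n]$. By telescoping,

$$\sum_i\frac{W_{(i)}^2}{d_i^2}\le\frac1{N\ell_m}\min\Big(1,\sum_i\frac{W_{(i)}^2}{N\ell_m}\Big).$$

Apply the Hájek–Rényi inequality conditionally on the $W_{(i)}$. It gives

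$$\mathbb P\Big(\max_j\frac{1}{d_j}\Big|\sum_{i\le j}W_{(i)}(Y'_{(i)}-\mathbb EY'_1)\Big|>\frac{h(\log m)^{1/4}}{\sqrt N}\Big)\le\frac{\ell_{m'}}{h^2\ell_m\sqrt{\log m}}\min\Big(1,\frac{\mathbb E\min(W_1^2,N\ell_m)}{\ell_m}\Big). \tag{B.8}$$

We have $N\ell_m\le a(N)^2$ and $\ell_m-\ell_{m-1}\ge(1-1/r)a_m^2\,\mathbb P(|V|>a_m)$. Therefore

$$\mathbb E\min(W_1^2,N\ell_m)\le\ell(N)-\ell_m+a_m^2\,\mathbb P(|V|>a_m)\le C(\ell(N)-\ell_{m-1}).$$

Consider a range $m_0<m\le m_0^2$. In this range, $\ell_{m'}\le\ell_{m_0}$, and $N\le u_{m+p}$ for a common integer $p\le C\log\log m_0$. Since $\min(1,x-1)\le2(1-1/x)$ for $x\ge1$, the right side of (B.8) is at most

$$\frac{C\ell_{m_0}}{h^2\sqrt{\log m_0}}\Big(\frac1{\ell_{m-1}}-\frac1{\ell_{m+p}}\Big).$$

Summing over $h$ and over this range of $m$ gives at most $C\log\log m_0/\sqrt{\log m_0}$. This is summable along $m_0=2^{2^i}$. We conclude that $\sqrt n\,\Sigma_1/L_n=o(\sqrt{\log m})$ a.s.

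**Step 3. Small products.** For a lag $h$ and a class, Bernstein's inequality bounds all partial sums of the centered $\xi'_{k,h}$ by $2h\ell_m\sqrt{N\log m}$, outside an event of probability $2m^{-3h/2}$. We can therefore fix $H$ so that the lags $h>H$ eventually contribute at most $\epsilon\ell_m\sqrt{N\log m}$ to $|\Sigma_2|$.

For $k>H$, the variables $\sum_{h\le H}f_h(\xi'_{k,h}-\mathbb E\xi'_{k,h})$ are $H$-dependent and bounded by $C\Delta$. Each $\xi'_{k,h}$ has variance at most $\ell_m^2$. Products attached to distinct pairs have covariance at most $2\ell_m(\mathbb E|Y_1|)^2=o(\ell_m^2)$ in absolute value.

Group the indices into alternating blocks of lengths $\lceil H/\epsilon^2\rceil$ and $H$. The long block sums are independent, with total variance at most $(1+o(1))\|f\|^2N\ell_m^2$. The same holds for the short block sums, with an extra factor $\epsilon^2$. All block sums, including incomplete ones, are bounded by $C\Delta=o(\ell_m\sqrt{N/\log m})$. Applying Bernstein's inequality to both families, we get, almost surely,

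$$|\Sigma_2|\le\big((1+\epsilon)^2\|f\|+\epsilon+o(1)\big)\,\ell_m\sqrt{2N\log m}.$$

**Step 4. Remaining products.** Here the bound on $L_{N_m}$ in (B.6) is not sufficient, because $\ell$ may grow quickly between $u_m$ and $N_m$. We use the indices left free by a class to obtain a better one.

Fix a lag $h$ and a class. Let $L'$ be the sum of $V_k^2$ over $\lceil N_m/4\rceil$ unused indices $k\le N_m$. Let $j^*$ be the largest $j\ge m$ such that $u_j\le N_m$ and $L'\ge N_m\ell_j/8$, with $j^*=m$ if there is none. Then $j^*$ is independent of the products in the class. Under (B.6), we have $L_n\ge N_m\ell_{j^*}/8$. Moreover,

$$\mathbb P(j^*=j)\le C\exp(-cN_m/u_j). \tag{B.9}$$

This follows from (B.4) at $u_{j+1}$ if $u_{j+1}\le N_m$, and it is trivial otherwise.

Fix $\kappa\in(1,1/\gamma)$, independently of $\epsilon$, and condition on $j^*=j$. Put

$$\xi=Y_1Y_2,\qquad t=\kappa^hb(N_m)\sqrt N\ell_j,\qquad \lambda=\frac{t}{\sqrt N\ell_m}\ge c\sqrt{\log m},\qquad \Pi=N\,\mathbb E\min\big(1,(\xi/t)^4\big).$$

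Here and below, expectations involving $\xi$ refer to its unconditional law. Truncating the $\xi''_{k,h}$ at $t$ changes none of them, outside an event of probability $\Pi$. It changes the total centering by at most $N\ell_m^2/t=t/\lambda^2=o(t)$. After division by $t$, the truncated variables have total variance at most $v=Nt^{-2}\,\mathbb E[\xi^2;\Delta<|\xi|\le t]$. We have both

$$v\le\lambda^{-2}\qquad\text{and}\qquad v\le(t/\Delta)^2\,\Pi\le C\lambda^6\,\Pi,$$

so $v^4\le C\Pi$. By the Doob–Rosenthal inequality, the partial sums of the centered $\xi''_{k,h}$ in the class all lie in $[-\epsilon t,\epsilon t]$, outside an event of conditional probability $C\Pi$.

Now $|\xi|/t\le\kappa^{-h}z(u_j)$, and $\sum_{h\ge1}\min(1,\kappa^{-4h}z^4)\le C\Phi(z)$. By (B.9), the exceptional probabilities, summed over all $m$, lags and classes, total at most

$$C\sum_jG_j\sum_{m:\,N_m\ge u_j}\frac{N_m}{u_j}e^{-cN_m/u_j}\le C\sum_jG_j<\infty .$$

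Thus, eventually, $\sqrt n\,|\Sigma_3|/L_n\le48\,\epsilon\,b(n)\sum_h|f_h|\kappa^h$.

Combining the four steps and using admissibility, we find

$$\limsup_{n\to\infty}\frac{|T_n(f)|-\|f\|\sqrt{2\log\log n}}{b(n)}\le C'\epsilon\qquad\text{a.s.},$$

where $C'$ does not depend on $\epsilon$. Let $\epsilon\to0$. ∎

### B.3. The lower bound

**Proposition B.4.** *If $b$ is admissible and $\mathcal J(b)=\infty$, then*

$$\limsup_{u\to\infty}\ \min_{u/2\le n\le u}\frac{|T_n(w)|}{b(u)}=\infty\qquad\text{a.s.}$$

*Proof.* Changing finitely many $V_k$ changes $L_n$ by $O(1)$ and $\sum w_hR_n(h)$ by $O(\sqrt{L_n})$. Since $L_n/n\to\infty$, it changes $T_n(w)$ by $o(1)$. The upper limit is therefore a.s. constant. It suffices to show that, for each $K$, it is at least $K/20$ with positive probability.

Let $H=\lceil\log^2u\rceil$ and

$$p(u)=\sum_{h\le H}\mathbb P\big(|w_h|z(u)>K,\ \nu^->\omega(u)\big).$$

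By (A.2) and $z(u)\le C\sqrt u$, for large $u$, the number of $h\le H$ with $|w_h|z(u)>K$ is at least $c\log^+(\gamma_0z(u)/K)$. Lemma B.2 then gives $\int^\infty p(u)\,du=\infty$. In each dyadic interval, choose a point where $p$ is at least its average. Keeping every second interval, with a suitable parity, we obtain a sequence with $u_{m+1}\ge2u_m$ and $\sum u_mp(u_m)=\infty$.

Take $u=u_m$ large. For a pair $e=\{k-h,k\}\subset(u/4,u/2]$ with $h\le H$, let $A_e$ be the event

$$\nu_k,\ \nu_{k-h}\in(\omega(u),u],\qquad |w_hV_kV_{k-h}|>Kb(u)\sqrt u\,\ell(u).$$

The counts $\chi'_m=\sum_e\mathbf 1_{A_e}$ are independent, and $\mathbb E\chi'_m\ge up(u)/5$. Each pair $e$ meets at most $4H$ others. For such a pair $e'$, we have $\mathbb P(A_e\cap A_{e'})\le\mathbb P(A_e)/\omega(u)$. Hence $\operatorname{Var}\chi'_m\le2\,\mathbb E\chi'_m$.

Let $B$ be the event that $|V_j|\le a(u)$ for all $j\le u$. By (3.2), $\mathbb P(B|A_e)\ge1/4$. Given $A_e\cap B$, the $V_j$ with $j\le u$ and $j\notin e$ are i.i.d., with second moment at most $\ell(u)$. Call their mean $\mu$, so that $\mu^2\le\ell(u)$. We claim that

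$$\mathbb E\Big[\max_{u/2\le n\le u}\Big|\sum_iw_iR_n(i)-w_hV_kV_{k-h}\Big|\ \Big|\ A_e\cap B\Big]\le C\sqrt u\,\ell(u),\qquad \mathbb E[L_{\lfloor u\rfloor}\,|\,A_e\cap B]\le3u\ell(u). \tag{B.10}$$

The second bound is immediate. For the first, replace the two entries in $e$ by fresh independent variables with the same conditional law as the others. For the resulting i.i.d. sequence,

$$|R_n(i)|\le\Big|\sum_{j=i+1}^n(V_jV_{j-i}-\mu^2)\Big|+2n|\mu|\,|\bar V_n-\mu|+n(\bar V_n-\mu)^2+i\mu^2 .$$

Doob's inequality, applied class by class to the first term and directly to the next two, gives $\mathbb E\max_n|R_n(i)|\le C(\sqrt u+i)\ell(u)$.

Now restore the two entries, which are bounded by $a(u)$. Apart from $w_hV_kV_{k-h}$, the weighted products that are added or removed have total expected absolute value at most $Ca(u)\sqrt{\ell(u)}=C\sqrt u\,\ell(u)$. The term $n\bar V_n^2$ changes by at most $8a(u)|\bar V_n|+16a(u)^2/n$, whose expected maximum obeys the same bound. This proves (B.10).

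By Markov's inequality, with conditional probability at least $1/2$, both variables in (B.10) are at most four times the stated bounds. In that case, $|T_n(w)|\ge Kb(u)/20$ for all $n\in[u/2,u]$, if $u$ is large. Let $\chi_m$ count the pairs $e$ for which $A_e$, $B$ and these two bounds all hold. Then $\chi_m\le\chi'_m$ and $\mathbb E\chi_m\ge\mathbb E\chi'_m/8$. Lemma A.2 completes the proof. ∎

### B.4. Proofs of Theorems 3.1 and 3.2

**Lemma B.5.** *Assume either that $\mathbb EV^2=\infty$, or that $\mathbb EV^2<\infty$ and $\mathbb EV=0$. Almost surely, along any sequence of times on which $X_{n-1}^2+X_n^2=O(L_n/\sqrt n)$,*

$$\sqrt n\,\big(D(X_0-\bar X_n,\dots,X_n-\bar X_n)-D^*\big)=(1+o(1))\,T_n(w)+O(1).$$

*Proof.* We first check that $n\bar V_n^2=o(L_n)$ and that $T_n(f)=O(\log n)$ for each $f$. With infinite variance, the first claim follows from $\limsup n\bar V_n^2/L_n\le\mathbb P(|V|>K)$, which holds for every $K$ by the Cauchy–Schwarz inequality. The second follows from Proposition B.3 with $b(u)=\log(1+u)$, since $\mathbb E\log^+z(u)\le\mathbb Ez(u)^2\le1/(ub(u)^2)$. With finite variance, the first claim is the strong law. The second follows from Stout's theorem and

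$$T_n(f)=\frac{\sqrt n}{L_n}\Big(\sum_{k=1}^nV_k\sum_{h\ge1}f_hV_{k-h}+O(\log\log n)\Big), \tag{B.11}$$

where the noise is extended as in A.3.

Apply Lemma A.3 to $x_k=X_k-\bar X_n$. Then $v_k=V_k-\mu$, with $\mu=(1-\alpha+\beta)\bar X_n$. By (A.1), $\bar X_n$ and $\mu$ are $O(\sqrt{L_n/n})$. Summing the recursion gives $\mu=\bar V_n+O(\sqrt{L_n}/n)$. Consequently,

$$L\sim L_n,\qquad x_0^2+x_1^2=O(L_n/n),\qquad x_{n-1}^2+x_n^2=O(L_n/\sqrt n).$$

Expanding the products gives, uniformly in $h\ge1$,

$$\sum_{k=h+2}^nv_kv_{k-h}=R_n(h)+n(\bar V_n-\mu)^2+O(hL_n/\sqrt n), \tag{B.12}$$

and the middle term is $O(L_n/n)$. Also $x_k=\sum_{j=2}^k\psi_{k-j}v_j+O(\gamma^k\sqrt{L_n/n})$. It follows that

$$\frac{\sqrt n\,M}{L_n}=T_n\big((\psi_{h-1})_h\big)+O(1),\qquad \frac{\sqrt n\,M'}{L_n}=T_n\big((\psi_{h-2})_h\big)+O(1).$$

Thus $\eta=O(\log n/\sqrt n)$, and Lemma A.3 gives the result. ∎

*Proof of Theorem 3.1.* Subtracting $\mathbb EV$ from the noise, with a suitable change of initial values, shifts every $X_k$ by the same constant. It leaves the mean-corrected sample unchanged. At the quiet times of the original process, the shifted process still satisfies $X_{n-1}^2+X_n^2=O(\sqrt n)$. Lemma B.5, (B.11), Stout's theorem and $\tau_n\sim n$ give (3.1). If $\mathbb EV^4<\infty$, then $X_n^2=o(\sqrt n)$. All large times are then quiet, and equality follows. ∎

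*Proof of Theorem 3.2.* Lemma B.5 applies along the quiet times. The first assertion follows from Proposition B.3, since $\|w\|=\sigma_D$, $\tau_n\sim n$ and $b(\tau_n)\le b(n)$. The second follows from Proposition B.4, since $[u/2,u]$ contains a quiet time for all large $u$. ∎

*Proof of Remark 3.2.* Take $U=u_0$ in (B.2) and integrate over the smaller variable. This gives

$$\mathcal J(b)\le C\,\mathbb E\left[\frac{V^2}{\ell(\nu(V))\,b(\nu(V))^2}\right].$$

For $b=\sqrt{\log\log}$, the right side is an integral of the type introduced by Feller [5] for sums without variance. For the first law of the remark, the denominator is of order $(\log\log|V|)^2$, and the expectation is finite. The second law is covered by Theorem 4.1. ∎

*Proof of Remark 3.3.* Without mean correction, (B.12) holds with $\mu=0$. The proof of Lemma B.5 then only requires $n\bar V_n^2=O(L_n/\sqrt n)$. For symmetric noise, Hoeffding's inequality given the $|V_k|$ yields $\mathbb P(n^2\bar V_n^2>4L_n\log n)\le2n^{-2}$. For centered noise with a moment of order $4/3$, the Marcinkiewicz–Zygmund strong law gives $n\bar V_n=o(n^{3/4})$. Either bound suffices. ∎

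## Appendix C. PROOF OF THE UNIVERSAL RATE

### C.1. The convergent case of Theorem 4.1

With the variable $y=\log\log u$, condition (4.1) says that the nonincreasing function $b^{-2}$ is integrable. Hence $b(u)^2/\log\log u\to\infty$. If the variance is finite, Theorem 3.1 gives the result. Otherwise, by Theorem 3.2, it suffices to show that $\mathcal J(b)<\infty$.

Since $z(u)\le C\sqrt u$ and $\nu_1,\nu_2$ are independent, for large $u$,

$$\mathbb E[\Phi(z(u));\ \nu^->u^{2/3}]\le Cu^{-4/3}\log u,$$

which is integrable. Put $U_0=u_0$ and $U_{i+1}=U_i^{3/2}$. On $[U_i,U_{i+1}]$, the inequality $\nu^-\le u^{2/3}$ implies $\nu^-\le U_i$. Lemma B.1 therefore gives

$$\int_{u_0}^\infty\mathbb E[\Phi(z(u));\ \nu^-\le u^{2/3}]\,du\le C\sum_i\frac1{b(U_i)^2}.$$

The numbers $\log\log U_i$ are in arithmetic progression, so this series converges by (4.1). ∎

### C.2. The divergent case of Theorem 4.1

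We may replace $b$ by $b\vee\sqrt{\log\log}$, because the integral in (4.1) still diverges. This is clear if the replacement changes nothing for large $u$. Otherwise $b^2\le y$ for arbitrarily large values of $y=\log\log u$, and each corresponding interval $[y/2,y]$ contributes at least $1/2$ to the new integral. So we assume that $b$ is admissible.

The tail assumption gives $\mathbb EV^2=\infty$, $\ell(u)\asymp\log u$ and $a(u)\asymp\sqrt{u\log u}$. Let $u$ be large with $b(u)\le\log u$, and put $t=3b(u)\sqrt u\,\ell(u)$. As $s$ ranges over the powers of $2$ in $[u^{1/8},u^{3/8}]$, the events

$$\{s<|V_1|\le2s,\ \ t/s<|V_2|\le2t/s\}$$

are disjoint and contained in $\{z(u)>3\}$. Each has probability at least $ct^{-2}$, and there are at least $c\log u$ of them. Hence

$$\mathbb E\log^+z(u)\ge\frac{c}{u\,b(u)^2\log u}.$$

The set where $b(u)>\log u$ contributes a finite amount to the integral in (4.1). It follows that $\mathcal J(b)=\infty$, and Theorem 3.2 completes the proof. ∎
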